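# Dimension-Free Duality for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ergen and Pilanci proved that minimum-norm interpolation of $n$ samples by a two-layer ReLU network has no duality gap at width $n+1$. Later work lowered this to $n$. We show that, up to a factor $1+\varepsilon$, the required width depends neither on $n$ nor on the dimension. It is governed by a condition number $\kappa$ of the data matrix, which is finite whenever no two samples are collinear. For all labels and every width $m\ge C\kappa^4$, some network interpolates exactly at a cost within a factor $1+6\kappa/\sqrt m$ of the dual value. The same holds for $m\ge C\kappa^2\log^{3/2}n$. A matching lower bound shows that $\kappa/\sqrt m$ is the worst-case order in both parameters. The upper bound rests on a dimension-free memorization theorem, proved with the Kadison–Singer theorem, the local lemma and Bang's lemma. We extend the results to convex losses, uniformly in the weight decay parameter, and to vector outputs.

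## 1 Introduction

Training a two-layer ReLU network with weight decay is a non-convex problem, but a wide enough network attains the value of a convex dual. The main theorem of Ergen and Pilanci (2021, Theorem 1) shows that $n+1$ neurons are enough. That count comes from Carathéodory's theorem and ignores the geometry of the data. For whitened data the same paper needs only two neurons. Between these cases, the theorem gives no upper bound on the gap, and does not even ensure that a narrower network can fit the labels.

In this paper, we bound the gap at widths that do not grow with the sample size, and we determine its worst-case order.

### 1.1 Related work

The width $n+1$ goes back to Rosset et al. (2007) and underlies the convex programs of Pilanci and Ergen (2020). The best general bound known to us is $n$ (Mishkin and Pilanci, 2023; Liu and Zuazua, 2024; Kim et al., 2025). For Gaussian data with $n$ proportional to $d$, Kim and Pilanci (2024) approximate the regularized optimum within a factor $O(\sqrt{\log n})$ in polynomial time. They assume a width at which the gap already vanishes.

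At smaller widths, additive bounds for losses of controlled regularity follow from Maurey's sampling argument (Pisier, 1981; Bach, 2017) or from the Shapley–Folkman lemma (Zhang et al., 2019). These arguments do not preserve the interpolation constraints. E et al. (2019) restore the constraints by fitting the sampling residual with a second network, and we borrow this scheme. They obtain three times the Barron norm of the target at a width of order $n^2\log n/\lambda^2$, where $\lambda$ is the least eigenvalue of a kernel matrix.

Another line of work studies memorization. Baum (1988) isolates groups of samples by hyperplanes through them. Bubeck et al. (2020) adapt this idea to fit points in general position with $4\lceil n/d\rceil$ ReLU neurons, but with very large weights. They also give approximate fits with small weights for well-spread data. Our first interpolant is a stable form of Baum's construction. Our second adapts the tangent kernel construction of Bubeck et al. and the matrix Chernoff argument used by Kim and Pilanci.

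### 1.2 Our contributions

- We prove that the relative duality gap is at most $6\kappa/\sqrt m$, for all labels, above a width that depends only on $\kappa$ (Theorem 1). No randomness, general position or rank assumption is needed.
- We prove that arbitrary labels can be fitted exactly with width and cost controlled only by the spectral norm and the pairwise separation of the samples (Theorem 2).
- We show that the order $\kappa/\sqrt m$ cannot be improved (Theorem 3). For matrices of full row rank, this determines the worst-case gap at every width $m\ge2$ in terms of the usual condition number.
- We extend the upper bound to regularized problems and vector outputs (Corollaries 2 and 3).

### 1.3 Overview of our results

| Result | Data | Width | Ratio of primal to dual |
|---|---|---|---|
| Ergen and Pilanci | arbitrary | $n+1$ (later $n$) | $1$ |
| Ergen and Pilanci | whitened | $2$ | $1$ |
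| Theorem 1 | $\kappa<\infty$ | $m\ge C\kappa^2\min\{\kappa^2,\log^{3/2}n\}$ | at most $1+6\kappa/\sqrt m$ |
| Theorem 3 | worst case | every $m$ | at least $1+c\kappa/\sqrt m$ |

Sampling neurons from an optimal network leaves a small residual. Repeating this shrinks the residual geometrically but need not terminate. The main difficulty is to remove it exactly, with neither the width nor the cost depending on $n$. We split the samples into boundedly many groups, each spanning a subspace that is far from every other sample. Six neurons then fit one group and vanish on all the others.

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\mathcal B_2$ for the unit ball, and $[n]=\{1,\dots,n\}$. The maps $(\cdot)_+$ and $|\cdot|$ act entrywise. For a matrix of full row rank, $\operatorname{cond}(A)=\|A\|/\sigma_{\min}(A)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

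### 1.4 Organization of the paper

Section 2 sets up the problem and defines $\kappa$. Section 3 states the main results, Section 4 gives extensions, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Preliminaries

Let $A\in\mathbb R^{n\times d}$ be nonzero, with rows $a_1,\dots,a_n$ and $n\ge2$. A network of width $m$ has output $\sum_{j=1}^m s_j(Au_j)_+$, where $s_j\in\{\pm1\}$ and $u_j\in\mathbb R^d$. Its *cost* is $\sum_j\|u_j\|$. After the usual rescaling, the cost is the $\ell_1$ norm of the output layer, or half the squared norm of all weights. As in the theorem we improve, there is no bias term. A penalized bias is covered by appending a constant coordinate.

### 2.1 Primal and dual problems

For labels $y\in\mathbb R^n$, define
$$P_m(y)=\min\Big\{\sum_{j=1}^m\|u_j\|:\ \sum_{j=1}^m s_j(Au_j)_+=y\Big\},$$
$$D(y)=\sup\big\{v^Ty:\ |v^T(Au)_+|\le1\ \ \forall u\in\mathcal B_2\big\},$$
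with $P_m(y)=\infty$ if the constraint is infeasible.

Let $\mathcal Q_A=\{(Au)_+:u\in\mathcal B_2\}$ be the rectified ellipsoid of Ergen and Pilanci. By the bipolar theorem, $D$ is the gauge of the compact set $\operatorname{conv}(\mathcal Q_A\cup-\mathcal Q_A)$. Hence
$$P_m(y)\ge D(y)\ge\|y\|/\|A\|.\tag{1}$$
By the results cited in Section 1.1, $P_m(y)=D(y)$ for $m\ge n$.

### 2.2 A condition number for rectified data

The least singular value of $A$ is $\min_{\|v\|=1}\max_{u\in\mathcal B_2}|v^TAu|$, and this quantity vanishes when $n>d$. We replace $Au$ by $|Au|=(Au)_++(-Au)_+$ and define
$$\rho=\min_{\|v\|=1}\ \max_{u\in\mathcal B_2}\big|v^T|Au|\big|,\qquad \kappa=\kappa(A)=\frac{\|A\|}{\rho}.$$
We also use two quantities that are easy to compute:
$$\delta=\min_{i\ne j}\operatorname{dist}(a_j,\mathbb Ra_i),\qquad \gamma=\frac{\|A\|}{\delta}.$$

**Lemma 1.** *(a) If $\rho>0$, then $D(y)\le2\|y\|/\rho$ for all $y$. (b) We have $1\le\gamma\le\kappa$. (c) If $A$ has full row rank, then $\kappa\le\sqrt2\operatorname{cond}(A)$.*

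Theorem 2 gives the converse bound $\kappa\le C\gamma^5$. Thus $\kappa$ is finite exactly when every two samples are linearly independent. The next lemma is Maurey's.

**Lemma 2.** *Let $\kappa<\infty$. For every $y$ and $k\ge1$, some network of width $k$ and cost at most $D(y)$ has an output $f$ with*
$$\|y-f\|\le\frac{\|A\|}{\sqrt k}D(y),\qquad D(y-f)\le\frac{2\kappa}{\sqrt k}D(y).$$

## 3 Main Results

### 3.1 Convex duality at bounded width

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $\kappa<\infty$ and*
$$m\ \ge\ C\kappa^2\min\{\kappa^2,\ \log^{3/2}n\},$$
*then for every $y\in\mathbb R^n$ the primal problem is feasible and*
$$D(y)\le P_m(y)\le\Big(1+\frac{6\kappa}{\sqrt m}\Big)D(y).$$
*If $A$ has full row rank, then also $P_m(y)\le(1+3\operatorname{cond}(A)/\sqrt m)\,D(y)$ for every $m\ge2$.*

The last statement follows quickly from Lemma 2 and the two-neuron interpolant of Ergen and Pilanci. The general case needs a replacement for that interpolant.

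### 3.2 Dimension-free memorization

**Lemma 3.** *If $\delta>0$, then $[n]$ can be partitioned into at most $C\gamma^4$ sets such that each set $J$ satisfies*
$$A_JA_J^T\succeq\frac{\delta^2}{2}I,\qquad \operatorname{dist}\big(a_j,\operatorname{span}\{a_i:i\in J\}\big)^2\ge\frac{\delta^2}{32}\quad\text{for all }j\notin J.$$
*Here $A_J$ consists of the rows indexed by $J$.*

The first property is a quantitative form of the Feichtinger conjecture, now a theorem (Marcus et al., 2015; Bownik et al., 2019). The second is what lets us fit one group without disturbing the rest.

**Theorem 2.** *Let $\delta>0$ and $y\in\mathbb R^n$.*

*(a) Some network of width at most $C\gamma^4$ and cost at most $C\gamma^4\|y\|/\delta$ has output exactly $y$. Moreover, $\kappa\le C\gamma^5$.*

*(b) If $\gamma^2\le n$, some network of width at most $C\gamma^2\log^{3/2}n$ and cost at most $n^C\|y\|/\delta$ has output exactly $y$.*

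**Remark 1.** For unit samples with $|a_i^Ta_j|\le\mu<1$ whenever $i\neq j$, we have $\gamma\le\|A\|/\sqrt{1-\mu^2}$. For example, on a union of $L$ orthonormal bases with coherence $\mu$, the relative gap is at most $\varepsilon$ at width $O_{L,\mu}(\varepsilon^{-2})$, in every dimension. For standard Gaussian data with $n\le\alpha d$, we have $\|A\|\le(2+\sqrt\alpha)\sqrt d$ and $\delta\ge\sqrt d/2$ with probability tending to one as $d\to\infty$. Width $O_\alpha(\varepsilon^{-2})$ then suffices for all labels simultaneously.

**Remark 2.** Some dependence on the data is unavoidable. If $md<n$, the outputs of width-$m$ networks form a null set, so $P_m(y)=\infty$ for almost every $y$.

### 3.3 A matching lower bound

**Theorem 3.** *There are absolute constants $c,K_0>0$ such that, for every $K\ge K_0$ and $m\ge1$, there are a matrix $A$ of full row rank with $\operatorname{cond}(A)\le K$ and labels $y\ne0$ satisfying*
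$$P_m(y)\ge\Big(1+\frac{cK}{\sqrt m}\Big)D(y).$$

Let $m(K,\varepsilon)$ be the least $m$ such that $P_m(y)\le(1+\varepsilon)D(y)$ for all $n$ and $d$, all $A$ with $\kappa(A)\le K$, and all $y$. Theorems 1 and 3, together with Lemma 1(c), give the following.

**Corollary 1.** *For $K\ge2K_0$ and $0<\varepsilon\le1$,*
$$c\,\frac{K^2}{\varepsilon^2}\le m(K,\varepsilon)\le C\Big(\frac{K^2}{\varepsilon^2}+K^4\Big).$$
*In particular, $m(K,\varepsilon)=\Theta(K^2/\varepsilon^2)$ for $\varepsilon\le1/K$.*

## 4 Regularized ReLU Networks and Vector Outputs

### 4.1 General loss functions

Let $\ell:\mathbb R^n\to[0,\infty)$ be convex, with conjugate $\ell^*$, and let $\beta>0$. The weight decay problem and its dual have values
$$P_m^\beta=\inf_z\ \{\ell(z)+\beta P_m(z)\},\qquad D^\beta=\max\big\{-\ell^*(v):|v^T(Au)_+|\le\beta\ \ \forall u\in\mathcal B_2\big\}.$$

**Corollary 2.** *Under the width condition of Theorem 1,*
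$$D^\beta\le P^\beta_m\le(1+6\kappa/\sqrt m)\,D^\beta$$
*for every $\ell$ and $\beta$. The upper bound holds for a network whose training predictions equal those of a global optimum of unrestricted width. Among bounds that are uniform in $\beta$, the order $\kappa/\sqrt m$ is optimal already for the squared loss.*

### 4.2 Extension to vector outputs

For $Y\in\mathbb R^{n\times o}$, let $P_m(Y)$ be the least value of $\sum_j\|u_j\|\|w_j\|$ subject to $\sum_{j=1}^m(Au_j)_+w_j^T=Y$. Let $D(Y)$ be the supremum of $\operatorname{tr}(V^TY)$ subject to $\|V^T(Au)_+\|\le1$ for all $u\in\mathcal B_2$.

**Corollary 3.** *If $m\ge Co\,\kappa^2\min\{\kappa^2,\log^{3/2}n\}$, then $P_m(Y)\le(1+6\kappa\sqrt{o/m})\,D(Y)$ for every $Y$.*

## 5 Concluding Remarks

The width needed for nearly exact duality is controlled by the conditioning of the data, and the worst-case relative gap has order $\kappa/\sqrt m$. Several questions remain. We do not know whether the dimension-free threshold $\kappa^4$ can be lowered to $\kappa^2$, which would make Corollary 1 tight for all $\varepsilon\le1$. Our lower bound uses very large sample sizes, which we have not optimized. Finally, Theorem 1 is an existence statement, like the theorem it extends, and does not give an efficient algorithm for the dual.

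## Appendix A. Proofs of the main results

### A.1 Proofs for the results in Section 2

**Proof of Lemma 1.** (a) A dual feasible $v$ satisfies $\big|v^T|Au|\big|\le2$ on $\mathcal B_2$. Hence $\|v\|\le2/\rho$.

(b) Clearly $\delta\le\|a_j\|\le\|A\|$. For $i\neq j$ and $t\in\mathbb R$, the vector $v=e_j-|t|e_i$ has norm at least one. It satisfies $\big|v^T|Au|\big|\le\|a_j-ta_i\|$ on $\mathcal B_2$. Minimizing over $t,i,j$ gives $\rho\le\delta$.

(c) Let $\|v\|=1$. After a change of sign, $\|v_+\|\ge1/\sqrt2$. The vector $u=\sigma_{\min}(A)A^\dagger v_+/\|v_+\|$ lies in $\mathcal B_2$ and gives $v^T|Au|=\sigma_{\min}(A)\|v_+\|$. ∎

**Proof of Lemma 2.** Since $D$ is a gauge, $y=D(y)\,\mathbb EZ$ for a random vector $Z$ with values in $\mathcal Q_A\cup-\mathcal Q_A$. Let $f$ be $D(y)$ times the average of $k$ independent copies of $Z$. Then $\mathbb E\|y-f\|^2\le D(y)^2\|A\|^2/k$, so some realization satisfies the first bound. The second follows from Lemma 1(a). ∎

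### A.2 Proofs of the upper bounds in Section 3

We use the following published results.

**(F1)** (Marcus et al., 2015, Corollary 1.5.) If $\sum_ix_ix_i^T\preceq I$ and $\|x_i\|^2\le\eta$, then for every $r$ the indices split into $r$ sets, each with $\|\sum x_ix_i^T\|\le(r^{-1/2}+\eta^{1/2})^2$. The result is stated there for $\sum_i x_ix_i^T=I$. Adding short vectors gives this form.

**(F2)** (Marcus et al., 2015, Theorem 6.1.) For each $\eta>0$ there is $r(\eta)$ such that the indices of any symmetric matrix $T$ with zero diagonal split into $r(\eta)$ sets whose principal submatrices have norm at most $\eta\|T\|$.

**(F3)** (Local lemma; Alon and Spencer, 2016, Chapter 5.) Consider finitely many events determined by independent variables. Suppose that numbers $x_E\in[0,1)$ satisfy $\mathbb P(E)\le x_E\prod_{E'}(1-x_{E'})$, where $E'$ ranges over the other events sharing a variable with $E$. Then with positive probability no event occurs.

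**(F4)** (Tropp, 2012, Theorem 1.1.) Let $X$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $\mu=\lambda_{\min}(\mathbb EX)$. Then $\mathbb P(\lambda_{\min}(X)\le\mu/2)\le ne^{-\mu/(8R)}$.

In the proofs of Lemma 3 and Theorem 2, we rescale $A$ so that $\delta=1$. Then $1\le\|a_i\|\le\|A\|=\gamma$. We write $\hat a_i=a_i/\|a_i\|$ and let $G$ be the Gram matrix of these unit vectors, so that $\|G\|\le\gamma^2$.

**Proof of Lemma 3.**

*Step 1: nearly orthonormal groups.* This step is known (see Bownik et al., 2019). Apply (F1) to the vectors $\hat a_i/\gamma$ with $r=\lceil\gamma^2\rceil$. On each part, the Gram matrix has norm at most $4$. Its difference from the identity therefore has zero diagonal and norm at most $3$. Apply (F2) to this difference with $\eta=1/6$. We obtain at most $C\gamma^2$ sets $\mathcal I$, each satisfying
$$\tfrac12\|x\|^2\le\Big\|\sum_{i\in \mathcal I}x_i\hat a_i\Big\|^2\le\tfrac32\|x\|^2\qquad\text{for all }x\in\mathbb R^{\mathcal I}.\tag{2}$$

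Fix one such $\mathcal I$. It suffices to split it into $C\gamma^2$ sets $J$ with the stated properties. By (2), every $J\subseteq \mathcal I$ has the first property, and has the second for $j\in \mathcal I\setminus J$.

*Step 2: samples near the span of $\mathcal I$.* For $j\notin \mathcal I$, write
$$a_j=a_j^\perp+\sum_{i\in \mathcal I}c_{ji}\hat a_i,$$
with $a_j^\perp$ orthogonal to that span. Here $c_{ji}=a_j^T\tilde a_i$, where $(\tilde a_i)$ is the dual basis in the span. By (2), $\|\tilde a_i\|^2\le2$. Hence
$$\sum_{j\notin \mathcal I}c_{ji}^2\le2\gamma^2\qquad\text{for each }i\in \mathcal I.\tag{3}$$

If $\|a_j^\perp\|^2\ge1/4$, the second property holds for $j$ and every $J\subseteq\mathcal I$. Call the remaining $j\notin \mathcal I$ *close*.

For close $j$, let $\theta_1\ge\theta_2\ge\cdots$ be the numbers $c_{ji}^2$ in decreasing order. Compare $a_j$ with the line through the sample that has the largest coefficient. Since $\delta=1$, (2) gives $1\le\frac14+\frac32\sum_{k\ge2}\theta_k$. Letting $p$ range over the powers $2,4,8,\dots$ not exceeding $|\mathcal I|$, we get
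$$\sum_pp\,\theta_p\ge\sum_{k\ge2}\theta_k\ge\tfrac12.$$
Call $p$ *heavy for $j$* if $\theta_p\ge1/(4p^2)$. The other values of $p$ contribute at most $\sum_p1/(4p)\le1/4$. Therefore
$$\sum_{p\text{ heavy}}p\,\theta_p\ge\tfrac14.\tag{4}$$

For heavy $p$, let $S_{j,p}\subseteq \mathcal I$ index the $p$ largest of the numbers $c_{ji}^2$. By (3), for fixed $i$ and $p$, at most $8\gamma^2p^2$ of these sets contain $i$.

*Step 3: coloring.* We apply the local lemma level by level, as Harvey (2015) does for discrepancy. Color the elements of $\mathcal I$ independently and uniformly with $q=\lceil2048\gamma^2\rceil$ colors. Let $E_{j,p}$ be the event that more than half of $S_{j,p}$ receives one color. Then $\mathbb P(E_{j,p})\le2^pq^{-p/2}$.

Set $x_{j,p}=4^pq^{-p/2}$. Since $p^2\le2^p$ for $p=2,4,8,\dots$, every $i\in \mathcal I$ satisfies
$$\sum_{(j,p):\,i\in S_{j,p}}x_{j,p}\le8\gamma^2\sum_p(64/q)^{p/2}\le\frac{1024\gamma^2}{q}\le\frac12.$$
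So the product of $1-x_{E'}$ over the events involving a given $i$ is at least $1/2$. The product in (F3) for $E_{j,p}$ is therefore at least $2^{-p}$. By (F3), some coloring avoids all the events.

*Step 4: the distance bound.* Let $J$ be a color class and let $j$ be close. Let $\theta_1'\ge\theta_2'\ge\cdots$ list the numbers $c_{ji}^2$ with $i\in \mathcal I\setminus J$. For heavy $p$, at least half of $S_{j,p}$ lies outside $J$, so $\theta'_{p/2}\ge\theta_p$. The intervals $(p/4,p/2]$ are disjoint, and each contains at least $p/4$ integers. By (2) and (4),
$$\operatorname{dist}\big(a_j,\operatorname{span}\{a_i:i\in J\}\big)^2\ge\frac12\sum_k\theta_k'\ge\frac18\sum_{p\text{ heavy}}p\,\theta_p\ge\frac1{32}.\qquad∎$$

**Proof of Theorem 2(a).** Take a set $J$ from Lemma 3 and a nonnegative vector $z\in\mathbb R^n$ supported on $J$. We represent $z$ with three neurons.

By the first property in Lemma 3, there is $w$ with $a_i^Tw=z_i$ for $i\in J$ and $\|w\|\le\sqrt2\|z\|$.

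For $j\notin J$, let $b_j$ be the component of $a_j$ orthogonal to $\operatorname{span}\{a_i:i\in J\}$, and put $t_j=32|a_j^Tw|$. Following Bang (1951), choose signs $\eta_j$ that maximize the norm of
$$u=\sum_{j\notin J}\eta_jt_jb_j.$$
Flipping one sign cannot increase the norm, so $\eta_jt_jb_j^Tu\ge t_j^2\|b_j\|^2$. We have $a_j^Tu=b_j^Tu$ and $\|b_j\|^2\ge1/32$. Therefore
$$|a_j^Tu|\ge|a_j^Tw|\quad(j\notin J),\qquad a_i^Tu=0\quad(i\in J).$$
Also $\|u\|\le\gamma\|t\|\le32\gamma^2\|w\|$.

The scalar identity $(\alpha+\zeta)_++(\alpha-\zeta)_+-2\alpha_+=(|\zeta|-|\alpha|)_+$ now gives
$$(A(u+w))_++(A(u-w))_+-(2Au)_+=z.\tag{5}$$
The cost of this network is at most $4\|u\|+2\|w\|\le C\gamma^2\|z\|$.

Apply (5) to the positive and negative parts of $y$ on each $J$. These are at most $C\gamma^4$ vectors with disjoint supports, so their norms sum to at most $C\gamma^2\|y\|$. This proves the width and cost bounds.

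Finally, (5) remains true when each $(\cdot)_+$ is replaced by $|\cdot|/2$, because the linear parts cancel. Represent a unit vector $v$ in this form and take the inner product with $v$. This gives $1\le C\gamma^4\max_{u\in\mathcal B_2}\big|v^T|Au|\big|$, and hence $\kappa\le C\gamma^5$. ∎

**Proof of Theorem 2(b).** By restricting to the span of the samples, assume $d\le n$. For a standard Gaussian vector $g$, let $S_g=\operatorname{diag}(\operatorname{sign}(Ag))$. The arcsine formula for Gaussian signs gives
$$\mathbb E\,S_gGS_g=\sum_{k\ge1}c_kG^{\circ2k},\qquad\text{where}\quad\frac2\pi t\arcsin t=\sum_{k\ge1}c_kt^{2k},$$
and $\circ$ denotes entrywise powers. Here $\sum_kc_k=1$ and $c_k\ge ck^{-3/2}$.

For $i\ne j$, the assumption $\delta=1$ gives $G_{ij}^2\le1-\|a_j\|^{-2}$. Let $k_j=\lceil\alpha\|a_j\|^2\log n\rceil$, where $\alpha$ is a large absolute constant. If $k\ge k_j$, the off-diagonal entries of $G^{\circ2k}$ in row and column $j$ are at most $n^{-\alpha}$.

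Setting all such entries to zero changes the matrix by at most $n^{1-\alpha}$ in norm. What remains is the direct sum of an identity matrix and a principal submatrix of $G^{\circ2k}\succeq0$. Thus
$$G^{\circ2k}\succeq\operatorname{diag}(\mathbf 1[k\ge k_j])-n^{1-\alpha}I.$$
Summing over $k$ yields
$$\mathbb E\,S_gGS_g\succeq\operatorname{diag}(c/\sqrt{k_j})-n^{1-\alpha}I.$$
Since $k_j\le2\alpha n\log n$, the last term is at most half of the first when $\alpha$ is large. Multiplying on both sides by $\operatorname{diag}(\|a_j\|)$ gives
$$\mathbb E\,S_gAA^TS_g\succeq\frac{c}{\sqrt{\log n}}\,I.$$

Draw $L=\lceil C\gamma^2\log^{3/2}n\rceil$ independent copies $g_l$. Each of the following statements fails with probability at most $1/4$:
$$\sum_lS_{g_l}AA^TS_{g_l}\succeq I,\qquad\min_{i,l}|\hat a_i^Tg_l|\ge\frac1{4nL},\qquad\sum_l\|g_l\|^2\le4nL.$$
These follow from (F4), a union bound and Markov's inequality, respectively. Fix a draw satisfying all three.

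By the first, $y=\sum_lS_{g_l}Aw_l$ for some vectors with $\sum_l\|w_l\|^2\le\|y\|^2$. Put $u_l=4nL\|w_l\|g_l$. By the second, $|Au_l|\ge|Aw_l|$ entrywise, so
$$S_{g_l}Aw_l=|A(u_l+w_l)|-|Au_l|.$$
The right side uses four neurons. By the third statement, the total cost is at most $C(nL)^{3/2}\|y\|\le n^C\|y\|$. ∎

**Proof of Theorem 1.** The gap vanishes for $m\ge n$, so assume $m<n$. Then $\gamma^2\le\kappa^2\le n$. By Theorem 2, Lemma 1(b) and (1), every vector $r$ is the output of a network of width at most $L$ and cost at most $M\,D(r)$. Here we may take either
$$(L,M)=(C\kappa^4,\ C\kappa^5)\qquad\text{or}\qquad(L,M)=(C\kappa^2\log^{3/2}n,\ n^C).$$

We build the network in three stages.

1. Apply Lemma 2 to $y$ with $k=\lceil m/2\rceil$. This costs at most $D(y)$ and leaves a residual $r_1$ with $D(r_1)\le2\sqrt2\,\kappa D(y)/\sqrt m$.
2. Apply Lemma 2 to the successive residuals $T=\lceil\log_2(10M)\rceil$ times, with $k=\lceil16\kappa^2\rceil$. Each application at least halves the value of $D$ on the residual. These steps cost at most $2D(r_1)$ in total.
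3. Fit the last residual exactly with $L$ neurons. This costs at most $M2^{-T}D(r_1)\le D(r_1)/10$.

The output is $y$. The cost is at most
$$D(y)+2.1\,D(r_1)\le(1+6\kappa/\sqrt m)\,D(y).$$
For the better choice of $(L,M)$, stages 2 and 3 use $O(\kappa^2\min\{\kappa^2,\log^{3/2}n\})$ neurons. This is at most $\lfloor m/2\rfloor$ when the constant in the theorem is large.

Now let $A$ have full row rank. Every $r$ equals $(AA^\dagger r_+)_+-(AA^\dagger(-r)_+)_+$, at cost at most $\sqrt2\|r\|/\sigma_{\min}(A)$. For $m=2$, apply this to $y$ and use (1). For $m\ge3$, apply it to the residual from Lemma 2 with $k=m-2\ge m/3$. ∎

### A.3 Proof of the lower bound in Section 3

We describe $A$ as a linear map into a space of functions on finite probability spaces, with the $L^2$ norm. In the basis of normalized indicator functions it is an ordinary matrix. This identification only rescales coordinates by positive numbers, so it commutes with $(\cdot)_+$.

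We use one more published result. A *dictator* is a function $\omega\mapsto\pm\omega_l$ on $\{\pm1\}^N$.

**(F5)** (Friedgut et al., 2002.) There is an absolute constant $C_0\ge1$ with the following property. Let $\omega$ be uniform on $\{\pm1\}^N$, let $f:\{\pm1\}^N\to\{\pm1\}$, and put $\phi(f)=1-\|\mathbb E[f(\omega)\omega]\|^2$. Then some dictator $g$ satisfies $\mathbb P(f\ne g)\le C_0\phi(f)$.

**Lemma 4.** *For all integers $k,B\ge1$, there are a matrix $A$ of full row rank with $\operatorname{cond}(A)\le C_1\sqrt k$, where $C_1$ is absolute, and labels $y\ne0$ such that*
$$P_m(y)\ge(1+c/\sqrt B)\,D(y)\qquad\text{whenever }m\le kB/2.$$

In the construction, one group of samples forces each efficient neuron to lie near one of $2kB$ rays. A second group detects the rays that a narrow network omits.

**Proof.**

*Step 1: the data.* Put $N=kB$, $h=1/(2\sqrt B)$ and $\lambda=(8C_0)^{-1/2}$. Let $\omega$ be uniform on $\{\pm1\}^N$, and let $\xi$ be uniform on $[-1,1]^k$. Divide $[-1,1]^k$ into a grid of congruent cubes of diameter at most $1/(600k\sqrt B)$. Let $\bar\xi$ be the center of the cube containing $\xi$.

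A weight vector is a triple $u=(x,w,z)$. Here $x=(x_1,\dots,x_B)\in(\mathbb R^k)^B=\mathbb R^N$, $w$ is a function of $\omega$, and $z=(z_1,\dots,z_B)$ consists of functions of $\bar\xi$. Its norm is given by
$$\|u\|^2=\|x\|^2+\mathbb Ew^2+\sum_b\mathbb Ez_b^2.$$
Put $t(u)=\mathbb Ew/\lambda$, and define
$$(Au)_0=\omega^Tx+\lambda w(\omega),\qquad(Au)_b=\bar\xi^Tx_b-h\,t(u)+\frac{z_b(\bar\xi)}{\sqrt k}\quad(b\in[B]).$$

The coordinates of $\omega$, and those of $\bar\xi$, are independent, centered and bounded by one. Also $h\sqrt B=1/2$. Hence $\|A\|\le C$.

Any target $r=(r_0,\dots,r_B)$ is reached by $x=0$, $w=r_0/\lambda$ and $z_b=\sqrt k\,(r_b+h\,t(u))$. This preimage has norm at most $C\sqrt k\|r\|$. So $A$ has full row rank and $\operatorname{cond}(A)\le C_1\sqrt k$.

For $f:\{\pm1\}^N\to\{\pm1\}$, let
$$p_f=\big(\mathbb E[f\omega],\ \lambda(1+f),\ 0\big).$$
For a dictator $g$, we have $t(p_g)=1$ and $\|p_g\|=\nu$, where $\nu=\sqrt{1+2\lambda^2}\le2$. Write $p_l=(e_l,\lambda(1+\omega_l),0)$ for the vector belonging to $g=\omega_l$. The labels are
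$$y=\frac1N\sum_{l=1}^N(Ap_l)_+,\qquad\text{so that }D(y)\le\nu.$$

*Step 2: efficient neurons are close to dictators.* Define
$$F(u)=2\,\mathbb E\big((Au)_0\big)_+=\max_f\langle u,p_f\rangle.$$
For each $f$, the dictator $g$ from (F5) gives $|\mathbb Ef|\le2C_0\phi(f)$. Hence
$$\|p_f\|^2=\nu^2-\phi(f)+2\lambda^2\mathbb Ef\le\nu^2-\tfrac12\phi(f),\qquad\|p_f-p_g\|^2\le8C_0\phi(f).\tag{6}$$
In particular, $0\le F(u)\le\nu\|u\|$ and $F(p_l)=\nu^2$.

Take a network with output $y$, at most $N/2$ nonzero neurons, and cost $\nu+\varepsilon$. For each nonzero neuron, set
$$\tau_j=\|u_j\|/\nu,\qquad\varepsilon_j=\|u_j\|-s_jF(u_j)/\nu\ge0.$$
Since $F(u)$ is a linear functional of $(Au)_+$, we have $\sum_js_jF(u_j)=\nu^2$. Thus $\sum_j\varepsilon_j=\varepsilon$. It suffices to show $\varepsilon\ge c/\sqrt B$, and we may assume $\varepsilon\le1$.

We claim that there are dictators $g_j$ such that $\Delta_j=u_j-\tau_jp_{g_j}$ satisfies
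$$\|\Delta_j\|^2\le C\tau_j\varepsilon_j.\tag{7}$$
If $s_j=-1$, then $\varepsilon_j\ge\nu\tau_j$, and any dictator works. If $s_j=1$, choose $f$ attaining $F(u_j)$ and let $g_j$ be its dictator. By (6),
$$\frac{2\nu\varepsilon_j}{\tau_j}=\|u_j/\tau_j-p_f\|^2+\nu^2-\|p_f\|^2\ge c\,\|u_j/\tau_j-p_{g_j}\|^2.$$
This proves (7).

*Step 3: a test for the omitted coordinates.* Let $S\subseteq[N]$ be the set of coordinates on which no $g_j$ depends. Then $|S|\ge N/2$. Let $S_b\subseteq[k]$ be the part of $S$ in block $b$. Put
$$\Psi(t)=\frac{(1-t^2)^2}{8},\qquad\psi(t)=\Psi''(t)=\frac{3t^2-1}{2},\qquad q_b=\sum_{l\in S_b}\psi(\xi_l).$$
The summands of $q_b$ are independent, centered and bounded by one. So $|q_b|\le k$ and $\|q_b\|_{L^4}\le C\sqrt k$.

For $v\in\mathbb R^k$ and $\theta\in\mathbb R$, not both zero, we claim that
$$\big|\mathbb E\,q_b(\xi^Tv-\theta)_+\big|\le\frac{C\sum_{l\in S_b}v_l^2}{\max\{\|v\|,|\theta|\}}.\tag{8}$$
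This is trivial for $v=0$, so let $v\neq0$. Both $\Psi$ and $\Psi'$ vanish at $\pm1$. For smooth $\chi$, two integrations by parts therefore give
$$\mathbb E\,\psi(\xi_l)\chi(\xi^Tv)=v_l^2\,\mathbb E\,\Psi(\xi_l)\chi''(\xi^Tv).$$
The density of $\xi^Tv$ is even and log-concave, with variance $\|v\|^2/3$. Its value at $t$ is thus at most $\min\{C/\|v\|,\,1/(2|t|)\}$. Letting $\chi$ run through mollifications of $(\cdot-\theta)_+$ proves (8).

The same identity gives $\mathbb E\,\psi(\xi_l)(\xi_l-h)_+=\Psi(h)/2\ge9/256$, since $h\le1/2$.

Now define
$$T(u)=\sum_{b=1}^B\mathbb E\,q_b\Big(\xi^Tx_b-h\,t(u)+\frac{z_b(\bar\xi)}{\sqrt k}\Big)_+.$$
Then $T(p_l)=\mathbf 1[l\in S]\,\Psi(h)/2$, and the average of these values over $l$ exceeds $1/60$.

Replacing $\xi^Tx_b$ by $\bar\xi^Tx_b$ turns $T(u)$ into a linear functional of $(Au)_+$. By the choice of grid, this changes $T(u)$ by at most $\|u\|/600$. Since the network has output $y$,
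$$\sum_j|T(u_j)|\ge\frac1{60}-\frac{2\nu+\varepsilon}{600}\ge\frac1{120}.\tag{9}$$

*Step 4: the contribution of one neuron.* Fix $j$. Write $u_j=(x,w,z)$ and
$$\theta=h\,t(u_j),\qquad\alpha_b=\xi^Tx_b,\qquad\zeta_b=z_b(\bar\xi)/\sqrt k.$$
Then $T(u_j)=\sum_b(M_b+R_b)$, where
$$M_b=\mathbb E\,q_b(\alpha_b-\theta)_+,\qquad R_b=\mathbb E\,q_b\big[(\alpha_b-\theta+\zeta_b)_+-(\alpha_b-\theta)_+\big].$$
By (8) and Cauchy–Schwarz, $|M_b|\le C\|x_b\|$ and $|R_b|\le C\|z_b\|$.

*Case 1: $t(u_j)<\tau_j/2$.* Then $\|\Delta_j\|\ge\lambda|t(\Delta_j)|\ge\lambda\tau_j/2$, and (7) gives $\tau_j\le C\varepsilon_j$. Hence
$$|T(u_j)|\le C\sqrt B\,\|u_j\|\le C\sqrt B\,\varepsilon_j.$$

*Case 2: $t(u_j)\ge\tau_j/2$.* Then $\theta\ge h\tau_j/2$, and (7) gives $\|\Delta_j\|^2/\theta\le C\sqrt B\,\varepsilon_j$.

The coordinates of $x$ in $S$ are coordinates of $\Delta_j$. So (8) gives $\sum_b|M_b|\le C\|\Delta_j\|^2/\theta$.

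For the block containing the coordinate of $g_j$, we use $|R_b|\le C\|z_b\|\le C\|\Delta_j\|$.

For every other block, both $x_b$ and $z_b$ are components of $\Delta_j$. The bracket in $R_b$ is at most $|\zeta_b|$ in absolute value, and it vanishes unless $|\alpha_b|+|\zeta_b|>\theta$. Therefore
$$|R_b|\le\frac{\mathbb E\,|q_b||\zeta_b|(|\alpha_b|+|\zeta_b|)}{\theta}\le\frac{\|q_b\|_{L^4}\|\alpha_b\|_{L^4}\|\zeta_b\|_{L^2}+k\|\zeta_b\|_{L^2}^2}{\theta}\le\frac{C(\|x_b\|^2+\|z_b\|^2)}{\theta}.$$
These terms sum to at most $C\|\Delta_j\|^2/\theta$.

In both cases,
$$|T(u_j)|\le C\sqrt B\,\varepsilon_j+C\sqrt{\tau_j\varepsilon_j}.$$
Sum over $j$, using $\sum_j\tau_j\le2$ and Cauchy–Schwarz. By (9), $1/120\le C\sqrt B\,\varepsilon+C\sqrt\varepsilon$. Hence $\varepsilon\ge c/\sqrt B$. ∎

**Proof of Theorem 3.** Take $K_0=C_1$.

First suppose that $K\le244\sqrt m$. Apply Lemma 4 with $k=\lfloor(K/C_1)^2\rfloor$ and $B=\lceil2m/k\rceil$. Then $\operatorname{cond}(A)\le K$ and $B\le Cm/K^2$, which proves the claim.

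Now suppose that $K>244\sqrt m$. Put $M=K/3$, and let $g$ be standard Gaussian in $\mathbb R^{2m}$. Choose a finitely valued function $\bar g$ of $g$ with $\mathbb E\|\bar g-g\|^2\le M^{-2}$. For $u=(x,z)$, where $x\in\mathbb R^{2m}$ and $z$ is a function of $\bar g$, define
$$Au=\bar g^Tx+z(\bar g)/M,\qquad y=\frac1{2m}\sum_{l=1}^{2m}(\bar g_l)_+.$$
Then $A$ has full row rank, $\|A\|\le3$ and $\sigma_{\min}(A)\ge1/M$. Also $D(y)\le1$.

Consider a network of width $m$ and cost $W$ with output $y$. Let $\Pi$ project onto the orthogonal complement of the $x$-components of its neurons. Put $r=\operatorname{rank}\Pi\ge m$ and $q=\|\Pi g\|^2-r$. Then $\|q\|_{L^2}=\sqrt{2r}\le2\sqrt m$. Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E\,q\,(g^Tx)_+=\frac{\|\Pi x\|^2}{\sqrt{2\pi}\,\|x\|},\qquad\big|\mathbb E\,q\,(Au)_+-\mathbb E\,q\,(g^Tx)_+\big|\le\frac{4\sqrt m}{M}\|u\|,$$
where the first expression is zero for $x=0$.

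The first expression vanishes for every neuron of the network. Its average over $x=e_1,\dots,e_{2m}$ is at least $1/(2\sqrt{2\pi})$. Testing the interpolation constraint against $q$ therefore yields
$$\frac1{2\sqrt{2\pi}}\le\frac{4\sqrt m}{M}(1+W).$$
Thus $W\ge K/(61\sqrt m)-1\ge1+K/(122\sqrt m)$. ∎

### A.4 Proofs for the results in Section 4

**Proof of Corollary 2.** Since $\kappa<\infty$, $D$ is a norm. Fenchel duality gives
$$D^\beta=\min_z\{\ell(z)+\beta D(z)\}\le P_m^\beta.$$
Apply Theorem 1 to a minimizer $z^*$ and use $\ell(z^*)\ge0$. This proves the upper bound, with predictions exactly $z^*$.

For optimality, take $(A,y)$ from Theorem 3 with $m\ge2$, and let $\ell(z)=\frac12\|z-y\|^2$. Then $D^\beta\le\beta D(y)$. Minimizers of width $m$ have cost at most $P_m(y)<\infty$ and loss at most $\beta P_m(y)$. As $\beta\to0$, they stay in a compact set and every limit point interpolates $y$. Hence $\liminf_{\beta\to0} P_m^\beta/\beta\ge P_m(y)$, and so
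$$\liminf_{\beta\to0}P_m^\beta/D^\beta\ge P_m(y)/D(y).\qquad∎$$

**Proof of Corollary 3.** The function $D(Y)$ is the gauge of $\operatorname{conv}\{(Au)_+w^T:\|u\|,\|w\|\le1\}$. The proof of Lemma 2 therefore gives a network of width $\lceil m/2\rceil$ and cost at most $D(Y)$ whose residual $R$ satisfies $\|R\|_F\le\sqrt{2/m}\,\|A\|D(Y)$.

Fit each column $r$ of $R$ with $\lfloor m/(2o)\rfloor$ further neurons. For large $C$, this number exceeds both $36\kappa^2$ and the threshold in Theorem 1. Each column then costs at most $2D(r)\le4\|r\|/\rho$. The added cost is at most
$$4\sqrt o\,\|R\|_F/\rho\le6\kappa\sqrt{o/m}\,D(Y).\qquad∎$$
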